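# Treatment Effects in Interactive Fixed Effects Models with Repeated Cross Sections: How Many Time Periods Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Average Treatment Effect on the Treated (ATT) when untreated potential outcomes contain $R$ interactive fixed effects and only repeated cross sections are observed. Existing results need $R$ covariates whose effects on mean outcomes are time invariant. I show that additional time periods can replace these covariates, and I find the exact number of periods required. In the leading case, a covariate takes $m+1\geq 2$ values, each found among both treated and untreated units. Its effect varies freely over time, and the remaining shock is independent of the covariate, treatment status, and the unobserved heterogeneity. All distributions are nonparametric with enough finite moments. With one post-treatment period, the ATT is generically identified if and only if there are at least $\binom{R+k}{R}$ pre-treatment periods, where $k=1+\lceil (R+1)/m\rceil$. The converse concerns entire distributions: it constructs observationally equivalent models on an open set of latent densities with polynomial tails. At the threshold, a minimum distance estimator is generically root-$n$ consistent and asymptotically normal. With a binary covariate, repeated cross sections need $\binom{2R+2}{R}$ pre-treatment periods, whereas panel data need $R+1$ when the independence holds for the whole vector of shocks.

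## 1 Introduction

Many policies are evaluated with surveys that draw a new sample every period. Difference in differences handles such data easily, but it fails when the return to an unobserved characteristic changes over time. A natural way to allow for this is the interactive fixed effects model

$$Y_{it}(0)=\xi_i+\lambda_i'F_t+\delta_t(Z_i)+U_{it}. \tag{1}$$

Here $\xi_i$ and the $R$-vector $\lambda_i$ are unobserved, $F_t$ is an unknown vector of factors, and $Z_i$ is a time invariant covariate.

Callaway and Karami (2023) identify the ATT in this model from $R+1$ pre-treatment periods. Their argument uses only means, so it also applies to repeated cross sections. It requires at least $R$ covariates with time invariant effects. They point out that a researcher may have too few such covariates, or may doubt that any effect is time invariant. This leaves open what repeated cross sections can identify when their order condition fails.

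The current paper answers this question for discrete covariates and independent shocks. Suppose that $Z$ takes $m+1$ values, that $K_W<R$ of its $m$ contrasts have time invariant effects, and that $U_t$ is independent of $(\xi,\lambda,Z)$ and treatment status. The case $K_W=0$ is allowed. Suppose also that each value of $Z$ occurs in both groups and that there is one post-treatment period. Then the ATT is generically identified **if and only if** the number of pre-treatment periods is at least

$$\binom{R+k^*}{R},\qquad k^*=1+\left\lceil\frac{R+1-K_W}{m}\right\rceil . \tag{2}$$

"Generically" means that the factors and finitely many cumulants of $(\xi,\lambda)$ avoid the zero set of a polynomial. Moments of order $k^*$ must exist. No parametric form is imposed, and serial dependence is unrestricted. The general version of the result also lets the distribution of $U_t$ depend on $Z$.

Three implications stand out.

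1. One binary covariate with an unrestricted time varying effect can handle any number of factors in finitely many periods.
2. With one factor and a covariate taking three values, one extra pre-treatment period replaces the time invariant effect. The ATT is then an explicit function of means and variances.
3. Being unable to follow individuals can be very costly. With a binary covariate, the required number of periods is linear in $R$ for panel data and exponential in $R$ for repeated cross sections.

The idea is that a difference between two groups in the $k$th cumulant of $Y_t(0)$ is a polynomial of degree at most $k$ in $F_t$, with coefficients that do not depend on time. Once this polynomial is known, it restricts $F_t$ much as a covariate with a time invariant effect does. Learning it takes $\binom{R+k}{R}$ periods.

There are two difficulties. First, the polynomials and the points at which they are evaluated are both unknown. I prove that they can be recovered jointly, and globally, with no periods beyond those in (2). Second, a distribution contains more information than a few cumulants. I prove that this information cannot lower the threshold, by constructing models with different ATTs that match every observed distribution exactly.

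These results have a price. Independence is stronger than the mean independence used by Callaway and Karami, so the two sets of assumptions are not nested. The inference results are pointwise and do not cover weak identification.

Section 2 gives the identification argument, and Section 3 gives the converse. Section 4 considers estimation. Section 5 covers few pre-treatment periods, designs with two comparison groups, and panel data. The longer proofs are in the Appendix.

**Related Literature.** Most work on this model with few periods uses panel data or needs as many instruments as factors. Examples include Ahn, Lee and Schmidt (2013), Imbens, Kallus and Mao (2021), Brown and Butts (2025), and Ishimaru (2026). Callaway and Tsyawo (2023) use comparison groups as instruments, and Fusejima and Ishihara (2025) use nonlinear functions of covariates that enter linearly. Both are restrictions on means. Athey and Imbens (2006) and Bonhomme and Sauder (2011) use whole distributions in difference in differences designs, and the latter difference out independent shocks through characteristic functions.

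The closest economic idea is in Chay and Lee (2000). They compare within-group wage variances in repeated cross sections to learn about the price of one unobserved skill. Identification through variances also appears in Rigobon (2003) and Lewbel (2012). Bonhomme and Robin (2009) identify factor loadings from joint cumulants, which repeated cross sections do not reveal.

Mathematically, each cross section is a noisy projection of the distribution of $(\xi,\lambda)$ in an unknown direction. Recovering unknown directions from moments is an idea from tomography (Goncharov, 1988; Basu and Bresler, 2000). Bodmann, Ehler and Gräf (2016) recover moments when the directions are known. Functions whose projections vanish in finitely many directions are also classical (Smith, Solmon and Wagner, 1977), and the converse builds on that device. To my knowledge, neither direction of the threshold (2) was previously known for general $R$.

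## 2 Identification

### 2.1 Notation and Parameters of Interest

There are $\mathcal T$ periods. The first $T_0<\mathcal T$ precede treatment. Units with $D=1$ are treated in the remaining periods, and units with $D=0$ are never treated. The observed outcome $Y_t$ equals $Y_t(1)$ if $D=1$ and $t>T_0$, and equals $Y_t(0)$ otherwise. The target is

$$ATT_t=\mathbb E[Y_t(1)-Y_t(0)\mid D=1],\qquad t>T_0 .$$

Treated potential outcomes are unrestricted apart from having a mean. The covariate $Z$ takes values in $\{0,\dots,m\}$ with $m\ge1$. A *cell* is a value of $(Z,D)$ with positive probability. Write $w_z=\mathrm P(Z=z\mid D=1)$, and let $\kappa_k$ denote the $k$th cumulant.

**Assumption 1 (Model for Untreated Potential Outcomes).** For nonrandom $F_t\in\mathbb R^R$,

$$Y_t(0)=\xi+\lambda'F_t+\varepsilon_t .$$

For each $t$, $\varepsilon_t$ is independent of $(\xi,\lambda,D)$ given $Z$. The variables $\xi,\lambda,\varepsilon_t$ have finite moments of order $\bar k$.

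**Assumption 2 (Repeated Cross Sections).** The distribution of $(Y_t,Z,D)$ is observed separately for each $t$. Also, $\mathrm P(D=1)>0$ and $\mathrm P(Z=z,D=0)>0$ for every $z$.

**Assumption 3 (Time Invariant Effects on Cumulants).** For each $k\le\bar k$ there is a known subspace $\mathcal W_k\subseteq\{\omega\in\mathbb R^{m+1}:\sum_z\omega_z=0\}$, of dimension $K_k$, such that $\sum_z\omega_z\kappa_k(\varepsilon_t\mid Z=z)$ does not depend on $t$ for any $\omega\in\mathcal W_k$.

**Assumption 4 (Overlap).** $w_z>0$ for every $z$.

The term $\varepsilon_t$ combines the covariate effect and the shock in (1). The population is the same in every period. Assumption 3 for $k=1$ is the restriction of Callaway and Karami, with $K_1=K_W$. Any of the $K_k$ may be zero. For example, $K_1=K_2=0$ allows the covariate to have arbitrary time varying effects on both means and variances.

The leading case is the **location model**, in which $\varepsilon_t=\delta_t(Z)+U_t$ and $U_t$ is independent of $(\xi,\lambda,Z,D)$. The distribution of $U_t$ may change arbitrarily over time. In this case $K_1=K_W$ and $K_k=m$ for every $k\geq2$.

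Let $q_k=K_1+\dots+K_k$. The case $K_1\geq R$ is already understood, so throughout I assume

$$K_1<R<q_{\bar k}.$$

Define $N_k=\binom{R+k}{R}$, the dimension of the space of polynomials of degree at most $k$ in $R$ variables, and

$$k^\circ=\min\{k:q_k\ge R\},\qquad k^*=\min\{k:q_k>R\},\qquad N^\circ=N_{k^\circ},\qquad N^*=N_{k^*}.$$

Then $2\le k^\circ\le k^*$. The two orders differ only if $q_{k^\circ}=R$.

A *structure* consists of the factors and a distribution of all random variables satisfying Assumptions 1 and 3. Two structures are *observationally equivalent* if they give the same distributions in Assumption 2. The *identified set* for $ATT_t$ is the set of its values across observationally equivalent structures.

### 2.2 Identification through Cumulant Contrasts

For $f\in\mathbb R^R$, let

$$C_{kzd}(f)=\kappa_k(\xi+\lambda'f\mid Z=z,D=d).$$

This is a polynomial of degree at most $k$. Up to multinomial factors, its coefficients are the order-$k$ joint cumulants of $(\xi,\lambda)$ in the cell. Cumulants of independent variables add, so

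$$\kappa_k(Y_t(0)\mid Z=z,D=d)=C_{kzd}(F_t)+\kappa_k(\varepsilon_t\mid Z=z). \tag{3}$$

Two kinds of comparison remove the time variation in the last term.

- **Untreated contrasts** are $\sum_z\omega_z\kappa_k(Y_t\mid Z=z,D=0)$, where $\omega$ runs through a basis of $\mathcal W_k$. There are $K_k$ of order $k$. They are observed in every period.
- **Treated contrasts** are $\kappa_k(Y_t(0)\mid Z=z,D=1)-\kappa_k(Y_t\mid Z=z,D=0)$. Under overlap there are $m+1$ of each order. They are observed for $t\le T_0$.

Index the contrasts by $j$. Let $k_j$ be the order of contrast $j$ and $c_{jt}$ its value in period $t$. By (3),

$$c_{jt}=P_j(F_t),\qquad \deg P_j\le k_j, \tag{4}$$

where the polynomial $P_j$ does not depend on $t$. Write $G_z=C_{1z1}-C_{1z0}$ for the treated contrasts of order one. Then

$$ATT_t=\sum_z w_z\Big\{\mathbb E[Y_t\mid Z=z,D=1]-\mathbb E[Y_t\mid Z=z,D=0]-G_z(F_t)\Big\}. \tag{5}$$

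Let $\vartheta$ collect the factors and the coefficients of all the $P_j$. Fix the distribution of $(Z,D)$. A statement holds **generically** if it holds at every structure whose $\vartheta$ lies outside the zero set of some fixed nonzero polynomial. Only the true structure is required to be generic. Competing structures may be arbitrarily degenerate.

The exceptional values of $\vartheta$ form a closed set of measure zero, and the model does not force $\vartheta$ into it. To see this, suppose $(\xi,\lambda)$ has a positive continuous density in each cell. Adding small, smooth, compactly supported functions to these densities moves their cumulants through order $\bar k$ over a full neighborhood. Up to constants, the $P_j$ are linearly independent combinations of the $C_{kzd}$. Hence their coefficients also range over a full neighborhood.

Two algebraic results drive the argument. In both, $P=(P_1,\dots,P_J)$ ranges over polynomial maps on $\mathbb C^R$ with $\deg P_j\le k_j$, where each $k_j\ge1$.

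**Lemma 1.** *If $J\ge R$, every fiber of a generic $P$ is finite. If $J\geq R+1$, then for generic $(f,P)$ the only solution of $P(\tilde f)=P(f)$ is $\tilde f=f$.*

**Lemma 2.** *Let $J>R$. Suppose $\{1,\dots,J\}$ can be partitioned into $J-R$ nonempty blocks so that every block $B$ satisfies*

$$S\ \ge\ R+2+\sum_{j\in B}(N_{k_j}-R-1). \tag{6}$$

*Then the following holds for generic $(F_1,\dots,F_S,P)$. If $\tilde P$ obeys the same degree bounds and $\tilde P(\tilde F_s)=P(F_s)$ for all $s\le S$, there is an invertible affine map $\phi$ with $\phi(\tilde F_s)=F_s$ for all $s\le S$. If all the points are real, so is $\phi$.*

Both lemmas are proved in the Appendix. The affine ambiguity in Lemma 2 is harmless. An invertible affine change in the factors can be offset by a linear change in $(\xi,\lambda)$ that leaves every potential outcome unchanged.

**Theorem 1.** *Under Assumptions 1 to 4, the following hold generically for every $t>T_0$.*

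*(i) If $T_0\ge N^\circ$, the identified set for $ATT_t$ is finite.*

*(ii) If $T_0\ge N^*$, then $ATT_t$ is identified.*

*Proof.* Let $T_0\geq N^\circ$. Mark an observationally equivalent structure with tildes. It satisfies (4) with the same observed contrasts.

*Step 1: Pre-treatment factors.* Before treatment, $\ell=K_1+m+1$ contrasts of order one are observed. Suppose first that $\ell\ge R$. Generically, $R$ of these contrasts form an invertible affine map $A$, and $F_1,\dots,F_{T_0}$ affinely span $\mathbb R^R$. Since $\tilde A(\tilde F_s)=A(F_s)$, the map $\tilde A$ is also invertible. The pre-treatment factors therefore agree up to an invertible affine map.

Now suppose $\ell<R$. For each $k\ge2$, group the $K_k+m+1$ contrasts of order $k$ into disjoint pairs. Since $K_k\le m$ and $R\le q_{k^\circ-1}+m$,

$$\ell\ge2,\qquad \#\{\text{pairs of order }k\}\ge\max\{K_k,1\},\qquad R-\ell\le K_2+\dots+K_{k^\circ-1}. \tag{7}$$

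Choose the $R-\ell$ pairs of lowest order, and let $v$ be the largest order chosen. By (7), $v\le k^\circ-1$. Also $v\le R-\ell+1\le R-1$, because there is at least one pair of each order. Therefore

$$T_0\ge N_{v+1}=\frac{R+v+1}{v+1}\,N_v\ge 2N_v .$$

Treat each chosen pair as a block, and add the $\ell$ contrasts of order one to the first block. This gives $J=\ell+2(R-\ell)$ polynomials in $J-R$ blocks. Because $N_1=R+1$, the right side of (6) is at most $2N_v-R$. Lemma 2 therefore applies with $S=T_0$.

In either case, we may renormalize the competing structure so that $\tilde F_s=F_s$ for all $s\le T_0$.

*Step 2: Polynomials.* A polynomial of degree at most $k$ is determined by its values at $N_k$ generic points. Hence $\tilde P_j=P_j$ whenever $N_{k_j}\le T_0$. In particular, $\tilde G_z=G_z$.

*Step 3: Post-treatment factors.* Let $t>T_0$. By Step 2, $P_j(\tilde F_t)=P_j(F_t)$ for every untreated contrast with $N_{k_j}\le T_0$. There are at least $R$ such contrasts, so Lemma 1 leaves finitely many values of $\tilde F_t$. If $T_0\ge N^*$, there are at least $R+1$, so $\tilde F_t=F_t$. Equation (5) gives both conclusions. ∎

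The condition $T_0\geq N^*$ can be written as the order condition

$$\sum_{k:\,N_k\le T_0}K_k>R .$$

A restriction of order $k$ thus counts as one instrument, but only after $N_k$ periods have been observed.

**Remark 1.** In case (ii), the proof also identifies the cumulants of $Y_t(0)$ in each treated cell for every order $k\le\bar k$ with $N_k\le T_0$. In both cases, no model with fewer than $R$ factors fits the data, since padding such a model with zero factors would contradict Step 1. So $R$ is generically the smallest number of factors that rationalizes the data.

**Remark 2.** The proof uses the model only through (4) and (5), and only for orders up to $k^*$. When $k^*=2$, independence can be replaced by two conditions in (1): $\mathbb E[U_t\mid\xi,\lambda,Z,D]=0$, and $\mathrm{Var}(U_t\mid Z,D)$ does not depend on $D$.

**Example 1.** Let $R=1$, $m=2$, $K_1=0$ and $K_2=2$, so that $N^*=3$. Let $g_t=\sum_zw_zG_z(F_t)$. This is the covariate-adjusted gap between the two groups in the absence of treatment, and it is observed for $t=1,2,3$. If those three values are distinct, $g_t$ can serve as the factor. For $z=1,2$, define

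$$s_{zt}=\mathrm{Var}(Y_t\mid Z=z,D=0)-\mathrm{Var}(Y_t\mid Z=0,D=0).$$

Then $s_{zt}=a_z+b_zg_t+c_zg_t^2$, and the pre-treatment periods determine $(a_z,b_z,c_z)$. If $b_1c_2\ne b_2c_1$, eliminating $g_4^2$ gives

$$g_4=\frac{c_2(s_{14}-a_1)-c_1(s_{24}-a_2)}{b_1c_2-b_2c_1}.$$

The parameter $ATT_4$ is the observed gap in period 4 minus $g_4$. No covariate has a time invariant effect on means.

## 3 Consequences of Having Too Few Time Periods

Theorem 1 uses finitely many cumulants. One might hope that quantiles or characteristic functions would identify the ATT with fewer periods. This section shows that they cannot do so generically. Overlap is not needed for the negative results.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Call a structure **regular** if there are constants $C$ and $\beta>R+1+\bar k$ with the following two properties.

1. In each cell, $x=(\xi,\lambda)$ has a continuously differentiable density $p$ with
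$$C^{-1}\langle x\rangle^{-\beta}\le p(x)\le C\langle x\rangle^{-\beta},\qquad |\nabla p(x)|\le C\langle x\rangle^{-\beta-1}.$$
2. Given $Z$, each $\varepsilon_t$ has a positive density $e$ with $e(y+u)\le Ce(y)$ for all $y$ and all $|u|\le1$.

The first condition holds for finite mixtures of multivariate $t$ distributions with common degrees of freedom above $\bar k$. The densities that satisfy it for some $C$ form an open set in the norm

$$\|p\|=\sup_x\langle x\rangle^{\beta}|p(x)|+\sup_x\langle x\rangle^{\beta+1}|\nabla p(x)| .$$

The second condition holds for logistic, Laplace and $t$ shocks.

Let $d$ be the gradient of the affine function $\sum_zw_zG_z$. It is the covariate-adjusted difference in the mean of $\lambda$ between the treated and untreated groups. The next result shows that, locally, a few contrasts exhaust the information about $F_t$.

**Proposition 1.** *Fix a regular structure, a period $t>T_0$, and an order $h$ with $1\le h<\bar k$. Suppose some polynomial $L$ of degree at most $h+1$ satisfies $L(F_s)=\mathbf 1\{s=t\}$ for all $s\le\mathcal T$. Then there is $\bar\eta>0$ with the following property. If $|\tilde F-F_t|<\bar\eta$ and*

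$$P_j(\tilde F)=P_j(F_t)\quad\text{for every untreated contrast of order at most }h, \tag{8}$$

*then some observationally equivalent structure has*

$$\widetilde{ATT}_t=ATT_t-d'(\tilde F-F_t).$$

*Given $R$ and $\bar k$, the radius $\bar\eta$ depends only on $C$, $\beta$, and bounds on $|F_t|$ and the coefficients of $L$. If the original structure belongs to the location model, so does the new one.*

The proof is in the Appendix. It changes the shock distribution in period $t$. It then corrects the density of $(\xi,\lambda)$ in a way that is invisible in every other period.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold, and fix $t>T_0$.*

*(i) If $\mathcal T\le N^\circ$, then at a generic regular structure the identified set for $ATT_t$ contains an open interval.*

*(ii) If $\mathcal T\le N^*$, there is a regular structure at which $ATT_t$ is not identified. The failure persists under all sufficiently small changes in the factors and, in the norm $\|\cdot\|$, in the cell densities of $(\xi,\lambda)$. In particular, $ATT_t$ is not generically identified.*

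*Both statements also hold within the location model.*

*Proof.* If $\mathcal T\le N_{h+1}$, evaluations at $\mathcal T$ generic points are linearly independent on polynomials of degree at most $h+1$. The polynomial $L$ then exists and can be chosen continuously in the factors.

(i) Take $h=k^\circ-1$. System (8) has $q_h<R$ equations. Generically, their gradients at $F_t$ and the vector $d$ are linearly independent. By the implicit function theorem, $d'(\tilde F-F_t)$ covers an interval around zero as $\tilde F$ ranges over the solutions near $F_t$. Proposition 1 gives the result.

(ii) If $k^*=k^\circ$, the claim follows from (i), because regularity and genericity are open conditions. Otherwise take $h=k^*-1$, so that $q_h=R$. Number the contrasts in (8) from $1$ to $R$. Since $K_1<R$, we can arrange that $k_R\ge2$.

Start with generic factors, a common regular density in all cells, and a common logistic distribution for all $\varepsilon_s$. All contrast polynomials are then zero. Proposition 1 supplies one radius $\bar\eta$ that works throughout a neighborhood of this structure. Fix $u\in(0,\bar\eta/2)$. For small $\tau>0$, we can perturb the densities within this neighborhood so that the last coordinate of $d$ is nonzero and

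$$P_j(f)=\tau(f-F_t)_j\quad(j<R),\qquad P_R(f)=\tau(f-F_t)_R\big[(f-F_t)_R-u\big].$$

The point $\tilde F=F_t+(0,\dots,0,u)'$ solves (8). The Jacobian there is nonsingular, and $d'(\tilde F-F_t)\ne0$. By the implicit function theorem, such a solution persists under small changes in the factors and densities. Proposition 1 shows that $ATT_t$ is not identified at any of these structures.

By the perturbation argument in Section 2.2, their values of $\vartheta$ fill an open set. No zero set of a nonzero polynomial contains an open set. Finally, the starting structure is a location structure, and Proposition 1 preserves that property. ∎

Combining the two theorems gives the exact threshold.

**Corollary 1.** *Suppose Assumptions 1 to 4 hold and $\mathcal T=T_0+1$. Then $ATT_{\mathcal T}$ is generically identified if and only if $T_0\ge N^*$. The same is true within the location model, where $N^*$ is given by (2).*

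**Table 1.** Pre-treatment periods required in the location model with $K_W=0$ and one post-treatment period.

| Values of $Z$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| 2 | 4 | 15 | 56 | 210 |
| 3 | 3 | 10 | 20 | 70 |
| 4 | 3 | 6 | 20 | 35 |
| At least $R+2$ | 3 | 6 | 10 | 15 |

The last row is a floor. Whenever $K_1<R$, generic identification requires more than $\binom{R+2}{2}$ periods in total, however many values the covariate takes. In particular, three cross sections do not suffice in the one-factor model with $K_1=0$, while Example 1 uses four.

## 4 Estimation and Inference

The identification argument suggests a two step estimator. Normalize $F_1=0$, and set $F_2,\dots,F_{R+1}$ equal to the unit vectors. Let $\gamma$ collect the remaining factors and the coefficients of the polynomials of order at most $k^*$. Stack the observed contrasts of those orders in a vector $c$. Then (4) reads $c=\mu(\gamma)$ for a known polynomial map $\mu$.

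In the first step, compute $\hat c$ from sample cumulants and set

$$\hat\gamma\in\arg\min_{g\in\Gamma}\ (\hat c-\mu(g))'\hat{\mathbf W}(\hat c-\mu(g)).$$

In the second step, form $\widehat{ATT}_t$ by substituting $\hat\gamma$, sample means and sample shares into (5).

**Assumption 5 (Sampling and Regularity).** The data are $n$ iid draws of $(Y_T,Z,D,T)$. The sampling period $T$ is independent of $(Y_1,\dots,Y_{\mathcal T},Z,D)$, and each period has positive probability. Observed outcomes have finite moments of order $2k^*$. The set $\Gamma$ is compact with $\gamma$ in its interior, and $\hat{\mathbf W}\to_p\mathbf W$, which is positive definite.

**Theorem 3.** *Suppose Assumptions 1 to 5 hold and $T_0\ge N^*$. Generically, $M=\partial\mu(\gamma)/\partial\gamma'$ has full column rank and*

$$\sqrt n(\hat\gamma-\gamma)=(M'\mathbf WM)^{-1}M'\mathbf W\sqrt n(\hat c-c)+o_p(1).$$

*Moreover, $\sqrt n(\widehat{ATT}_t-ATT_t)_{t>T_0}$ converges to a mean zero normal vector. Its covariance matrix is consistently estimated by the plug-in delta method.*

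*Proof.* The proof of Theorem 1 uses only the equations in (4). It therefore shows that $\mu(g)=\mu(\gamma)$ implies $g=\gamma$ for generic $\gamma$. The Jacobian of $\mu$ attains its maximal rank outside a proper algebraic set. If that rank were deficient, the constant rank theorem would give fibers of positive dimension through generic points. Hence $M$ generically has full column rank.

The vector $\hat c$ is a smooth function of sample averages with finite variances, so it is asymptotically linear. Compactness and the uniqueness of $\gamma$ give consistency. Expanding the first order condition gives the displayed representation (Newey and McFadden, 1994, Section 3). The last two claims follow from the central limit theorem and the delta method applied to (5). ∎

The approximation need not be accurate near the exceptional set. In Example 1, for instance, the pre-treatment gaps must be well separated.

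## 5 Extensions

### 5.1 Few Pre-Treatment Periods

Post-treatment periods can also be used to learn the polynomials. This removes the need for overlap and for a long pre-treatment history. The total number of periods below is sufficient, but I do not claim that it is minimal.

**Proposition 2.** *Under Assumptions 1 to 3, every $ATT_t$ is generically identified if $T_0\ge R+1$ and $\mathcal T\ge(R+1)N^*$.*

*Proof.* Put $R+1$ untreated contrasts of order at most $k^*$ into one block. The right side of (6) is at most $(R+1)N^*$. Lemma 2 with $S=\mathcal T$ recovers all the factors up to an affine map. The pre-treatment periods then determine $G_z$ for each $z$ with $w_z>0$, and (5) applies. ∎

### 5.2 Two Comparison Groups

Consider one treated group and two untreated groups, such as three states. Suppose $Y_t(0)=\xi+\lambda'F_t+\varepsilon_t$, where $\varepsilon_t$ is independent of $(\xi,\lambda)$ and group membership. Group means can accommodate only one factor in this design.

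**Proposition 3.** *Let $R\ge2$, and suppose that moments of order $R+1$ are finite and that $\mathcal T=T_0+1$. The ATT is generically identified from repeated cross sections of the three groups if and only if $T_0\ge\binom{2R+1}{R}$.*

*Proof.* Label the untreated groups $Z=0,1$, and assign $Z=0$ to the treated group. Time invariant group effects can be absorbed into $\xi$, so this is the location model with $m=1$ and $K_k=1$ for all $k$. Thus $k^\circ=R$ and $k^*=R+1$. Two contrasts of each order are observed before treatment, so (7) holds with $\ell=2$. The proof of Theorem 1 uses overlap only through (7), and Theorem 2 does not use it. ∎

### 5.3 Panel Data

The following comparison is an application of identification through heteroskedasticity (Rigobon, 2003).

**Proposition 4.** *Consider the location model, and suppose the whole vector $(U_1,\dots,U_{\mathcal T})$ is independent of $(\xi,\lambda,Z,D)$. Let $\Sigma_z=\mathrm{Var}(\lambda\mid Z=z,D=0)$. If $\Sigma_1-\Sigma_0$ is nonsingular and $F_1,\dots,F_{T_0}$ affinely span $\mathbb R^R$, then panel data identify every $ATT_t$.*

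*Proof.* Let $\mathbf B$ have rows $(F_t-F_1)'$. The covariance matrix of $(Y_t-Y_1)_t$ differs between untreated cells $1$ and $0$ by $\mathbf B(\Sigma_1-\Sigma_0)\mathbf B'$. This matrix has rank $R$. Its column space must therefore equal that of $\mathbf B$ in every equivalent structure. So the factors are identified up to an affine map. The pre-treatment periods determine the $G_z$, and (5) applies. ∎

The shocks in the location structures of Theorem 2 can be chosen to satisfy this joint independence, because cross sections depend only on their marginal distributions. With a binary covariate, $K_W=0$ and one post-treatment period, the same model therefore needs $\binom{2R+2}{R}$ pre-treatment cross sections, while $R+1$ pre-treatment panel waves generically suffice.

## 6 Conclusion

When shocks are independent, covariates with time invariant effects on means are not necessary for identifying the ATT from repeated cross sections. Restrictions on higher cumulants can take their place. Under overlap and with one post-treatment period, Corollary 1 gives the exact cost in time periods. The cost is one extra period for one factor and a covariate with three values. It grows quickly when there are many factors and few covariate values.

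Two questions remain open. One is the exact threshold with several post-treatment periods or limited overlap. The other is inference that remains valid near the exceptional set.

## Appendix: Additional Proofs

The first two proofs work over $\mathbb C$. This suffices because a nonzero complex polynomial cannot vanish at all real arguments. I use the following standard facts (Hartshorne, 1977, Sections II.3 and III.10).

- **(F1)** Images of constructible sets under polynomial maps are constructible. The image of a polynomial map on affine space has dimension equal to the maximal rank of its Jacobian.
- **(F2)** For a dominant morphism $X\to Y$ of irreducible varieties, every component of the fiber over a generic point has dimension $\dim X-\dim Y$.
- **(F3)** A finite, generically injective map from $\mathbb C^R$ onto a variety $V$ is the normalization of $V$. Every dominant polynomial map $\mathbb C^R\to V$ factors through it by a polynomial map.

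### A.1 Proof of Lemma 1

Let $P_j^{\rm top}$ be the part of $P_j$ of degree $k_j$. Consider the condition

$$\text{the forms }P_1^{\rm top},\dots,P_J^{\rm top}\text{ have no common zero other than the origin.} \tag{9}$$

This condition is Zariski open. It holds when $P_j^{\rm top}=f_j^{k_j}$ for $j\le R$, so it is generic for $J\ge R$. Under (9), the Nullstellensatz puts every monomial of sufficiently high degree in the ideal generated by these forms. Induction on degree then shows that $\mathbb C[f]$ is a finite module over $\mathbb C[P_1,\dots,P_J]$. Thus $P$ is a finite map, and its fibers are finite.

Let $\mathcal P$ be the vector space of all $P$. For $f\ne\tilde f$, the equation $P(f)=P(\tilde f)$ imposes $J$ independent linear conditions on $P$. The set of such triples $(P,f,\tilde f)$ therefore has dimension $\dim\mathcal P+2R-J$. If $J>R$, this is less than $\dim\mathcal P+R$. Its projection to $(P,f)$ then lies in a proper algebraic set. ∎

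### A.2 Proof of Lemma 2

Set the last point aside, and consider the polynomial map

$$\Psi(F_1,\dots,F_{S-1},P)=\big(P(F_1),\dots,P(F_{S-1})\big).$$

*Step 1: The Jacobian of $\Psi$ generically has a kernel of dimension at most $R(R+1)$.*

It suffices to check this at one point. Write a tangent vector as $(v_1,\dots,v_{S-1},-Q)$, where $\deg Q_j\le k_j$. It lies in the kernel exactly when

$$\nabla P_j(F_s)'v_s=Q_j(F_s)\qquad\text{for all }j\text{ and all }s<S. \tag{10}$$

Assign $r$ coordinates of $f$ to each block with $r+1$ members, using disjoint coordinates for different blocks. There are $J-R$ blocks, so all $R$ coordinates are used. Within a block, number the members $0,\dots,r$ and the coordinates $f_1,\dots,f_r$. With the convention $f_{r+1}=0$, choose

$$P_0=f_1,\qquad P_i=f_{i+1}+f_i^{k_i}\quad(1\le i\le r).$$

Given $Q_0,\dots,Q_r$, define polynomials in all $R$ variables by

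$$A_1=Q_0,\qquad A_{i+1}=Q_i-k_if_i^{k_i-1}A_i\quad(1\le i\le r).$$

For this block, (10) says that $v_{s,i}=A_i(F_s)$ for $i\le r$, and that $A_{r+1}(F_s)=0$.

Consider the linear map $(Q_0,\dots,Q_r)\mapsto A_{r+1}$. If $A_{i+1}$ is affine, then $k_if_i^{k_i-1}A_i=Q_i-A_{i+1}$ has degree at most $k_i$, so $A_i$ is affine. Hence $A_{r+1}\equiv0$ forces $A_1,\dots,A_r$ to be affine. Conversely, any affine $A_1,\dots,A_r$, together with $A_{r+1}\equiv 0$, arise from exactly one admissible $(Q_0,\dots,Q_r)$. The map therefore has a kernel of dimension $r(R+1)$. By (6), its image has dimension

$$\sum_{i=0}^rN_{k_i}-r(R+1)\le S-1 .$$

In a fixed space of polynomials of dimension at most $S-1$, only zero vanishes at $S-1$ generic points. For generic points, (10) thus forces $A_{r+1}\equiv0$ in every block. Summing over blocks gives a kernel of dimension $R(R+1)$.

*Step 2: A generic fiber of $\Psi$ is a finite union of affine orbits.*

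The invertible affine maps form a connected group of dimension $R(R+1)$. The group acts by $(F,P)\mapsto(\phi(F),P\circ\phi^{-1})$ and preserves $\Psi$. It acts freely wherever the points affinely span $\mathbb C^R$, which is the generic case because $S-1\geq R+1$. By Step 1, (F1) and (F2), every component of a generic fiber has dimension exactly $R(R+1)$.

Let $E$ be the set where either the points fail to span, or the Jacobian of $P$ has rank below $R$ everywhere. This is a proper algebraic set. A component of $E$ that does not dominate the image of $\Psi$ misses a generic fiber. By (F2), any other component meets a generic fiber in dimension less than $R(R+1)$. Each component of a generic fiber therefore contains a point outside $E$. By dimension, it is the closure of that point's orbit.

Such an orbit is closed. Indeed, suppose $(\phi_n(F),P\circ\phi_n^{-1})\to(\tilde F,\tilde P)$. The points $F_s$ span, so $\phi_n$ converges to an affine map $\phi$, and $\tilde P\circ\phi=P$. The Jacobian of $P$ has rank $R$ somewhere, so $\phi$ is invertible. This proves the claim.

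*Step 3: The last point removes the other orbits.*

Let $V=P(\mathbb C^R)$. For generic $P$, condition (9) holds and Lemma 1 makes $P$ generically injective. Then $V$ is an irreducible variety of dimension $R$, and (F3) applies to $P$.

Each orbit in Step 2 determines the closure $V_i$ of the image of its polynomial maps. There are finitely many $V_i$. Each is irreducible and has dimension at most $R$. A generic $F_S$ therefore satisfies $P(F_S)\notin V_i$ for every $V_i\neq V$. Hence any $\tilde P$ that fits all $S$ observations maps dominantly to $V$. By (F3), $\tilde P=P\circ\phi$ for a polynomial map $\phi$.

Let $b\geq 1$ be the degree of $\phi$, and let $\phi^{\rm top}$ be its part of degree $b$. By (9), $P_j^{\rm top}\circ\phi^{\rm top}\not\equiv0$ for some $j$. Then $k_jb=\deg\tilde P_j\le k_j$, so $\phi$ is affine. It is invertible because the image of $\tilde P$ has dimension $R$. Finally,

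$$P(\phi(\tilde F_s))=\tilde P(\tilde F_s)=P(F_s),$$

and Lemma 1 gives $\phi(\tilde F_s)=F_s$ for every $s$.

The set of $(F_1,\dots,F_S,P)$ at which the conclusion fails is constructible by (F1). For generic values of the other arguments, its section in $F_S$ lies in a proper algebraic set. The whole set therefore lies in a proper algebraic set. If the points are real, $\phi^{-1}$ sends a spanning set of real points to real points, so $\phi$ is real. ∎

### A.3 Proof of Proposition 1

Let $\eta=|\tilde F-F_t|\le1$. All implied constants depend only on the quantities listed in the proposition. For an integrable function $p(\xi,\lambda)$, define its projection at $f$ by

$$\Pi_fp(y)=\int p(y-\lambda'f,\lambda)\,d\lambda .$$

When $p$ is a density, $\Pi_fp$ is the density of $\xi+\lambda'f$.

Fix $z$. Let $p$ be the density of $(\xi,\lambda)$ in cell $(z,0)$, and let $e$ be the density of $\varepsilon_t$ given $Z=z$. Set

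$$\Delta_k(z)=C_{kz0}(\tilde F)-C_{kz0}(F_t)\quad(k\le h),\qquad\Delta_k(z)=0\quad(h<k\le\bar k).$$

These numbers are $O(\eta)$. By (8),

$$\sum_z\omega_z\Delta_k(z)=0\qquad\text{for all }\omega\in\mathcal W_k\text{ and }k\le\bar k. \tag{11}$$

*Step 1: A new shock distribution.*

For signed measures of total mass one, define cumulants by the usual polynomials in the moments. They still add under convolution. Let $\mathbf 1_a$ denote the unit mass at $a$.

Fix $\bar k+1$ distinct points in $[-1,1]$. The Vandermonde matrix is invertible, so there is a unique signed measure $\rho$ on these points, of total mass zero, such that $\mathbf 1_0+\rho$ has cumulants $(0,\Delta_2(z),\dots,\Delta_{\bar k}(z))$. Its total variation $|\rho|$ is $O(\eta)$. Define

$$\sigma=\mathbf 1_{\Delta_1(z)}*(\mathbf 1_0+\rho),\qquad \tilde e=\mathbf 1_{-\Delta_1(z)}*\sum_{i\ge0}(-\rho)^{*i}*e .$$

Regularity gives $|\rho^{*i}*e|\le(C|\rho|)^ie$. For small $\eta$, the series therefore lies between $e/2$ and $3e/2$. So $\tilde e$ is a probability density with $\bar k$ finite moments, and

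$$\sigma*\tilde e=e,\qquad\kappa_k(\tilde e)=\kappa_k(e)-\Delta_k(z). \tag{12}$$

By (11), replacing $e$ with $\tilde e$ for every $z$ preserves Assumption 3. In the location model, (11) makes $\Delta_k(z)$ constant in $z$ for $k\geq2$. Then $\rho$ is the same for every $z$, and the new densities remain translates of one another.

*Step 2: The remaining discrepancy.*

Let

$$g=\sigma*\Pi_{F_t}p-\Pi_{\tilde F}p .$$

The two terms have mass one and the same cumulants through order $h$. Hence

$$\int y^ig(y)\,dy=0,\qquad i=0,\dots,h. \tag{13}$$

For bounded $f$, the quantities $\langle(y-\lambda'f,\lambda)\rangle$ and $\langle(y,\lambda)\rangle$ are comparable. Integrating the regularity bounds over $\lambda$ shows that $\Pi_fp(y)$ and its first derivatives in $y$ and in $f$ are $O(\langle y\rangle^{R-\beta})$. Now write

$$g=\big(\mathbf 1_{\Delta_1(z)}*\Pi_{F_t}p-\Pi_{F_t}p\big)+\rho*\mathbf 1_{\Delta_1(z)}*\Pi_{F_t}p+\big(\Pi_{F_t}p-\Pi_{\tilde F}p\big).$$

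It follows that $g$ is continuous and $|g(y)|=O(\eta\langle y\rangle^{R-\beta})$.

By (13), we can define

$$H(y)=\frac1{h!}\int_{-\infty}^y(y-u)^hg(u)\,du=-\frac1{h!}\int_y^\infty(y-u)^hg(u)\,du .$$

Then $H^{(h+1)}=g$. Using the first expression for $y\le0$ and the second for $y\ge0$ gives

$$|H^{(i)}(y)|=O\big(\eta\langle y\rangle^{R-\beta+h+1-i}\big),\qquad 0\le i\le h+1. \tag{14}$$

*Step 3: A correction that is invisible in the other periods.*

Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^R$. For $x=(\xi,\lambda)$, write $y=\xi+\lambda'\tilde F$ and define

$$A(x)=H(y)\,\langle y\rangle^{-R}\chi\big(\lambda/\langle y\rangle\big).$$

Then $\Pi_{\tilde F}A=H$. On the support of $A$ we have $|\lambda|\le\langle y\rangle$, so $\langle x\rangle$ and $\langle y\rangle$ are comparable there. By (14), each derivative of $A$ of order $i\le h+1$ is $O(\eta\langle x\rangle^{-\beta+h+1-i})$. These derivatives are integrable, because $\beta>R+1+\bar k$ and $\bar k\geq h+1$.

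Let $\bar L$ be the homogeneous polynomial of degree $h+1$ in $R+1$ variables with $\bar L(1,f)=L(f)$. For small $\eta$ we have $L(\tilde F)\ge1/2$. Set

$$\zeta=\frac{\bar L(\partial_\xi,\partial_\lambda)A}{L(\tilde F)} .$$

The Fourier transform of $\Pi_f\zeta$ at $s$ equals the Fourier transform of $\zeta$ at $s(1,f)$, which is

$$(\mathrm is)^{h+1}\,\frac{L(f)}{L(\tilde F)}\,\hat A\big(s(1,f)\big).$$

It follows that

$$\int\zeta=0,\qquad \Pi_{F_s}\zeta=0\quad(s\ne t),\qquad\Pi_{\tilde F}\zeta=H^{(h+1)}=g .$$

Moreover, $|\zeta(x)|=O(\eta\langle x\rangle^{-\beta})$, so $|\zeta|\le p/2$ for small $\eta$. Therefore $\tilde p=p+\zeta$ is a probability density with $\bar k$ finite moments, and

$$\Pi_{F_s}\tilde p=\Pi_{F_s}p\quad(s\ne t),\qquad\Pi_{\tilde F}\tilde p=\sigma*\Pi_{F_t}p. \tag{15}$$

*Step 4: The new structure.*

Replace $F_t$ with $\tilde F$. For each $z$, replace $p$ with $\tilde p$ in the untreated cell, and replace the period-$t$ shock density with $\tilde e$. Keep the other factors and shock distributions, the distribution of $(Z,D)$, and the distributions of $(\xi,\lambda)$ and treated potential outcomes in the treated cells. Draw the shocks independently over time and independently of $(\xi,\lambda,D)$, given $Z$.

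By (15), the observed distributions are unchanged in every period other than $t$. In period $t$, (12) and (15) show that the outcome density in an untreated cell is

$$\Pi_{\tilde F}\tilde p*\tilde e=\Pi_{F_t}p*\sigma*\tilde e=\Pi_{F_t}p*e ,$$

which is also unchanged. Treated cells reveal only $Y_t(1)$ in that period. The two structures are therefore observationally equivalent.

Finally, the mean of $Y_t(0)$ in treated cell $z$ changes by

$$\mathbb E[\lambda\mid Z=z,D=1]'(\tilde F-F_t)-\Delta_1(z)=G_z(\tilde F)-G_z(F_t).$$

Averaging with weights $w_z$ gives $\widetilde{ATT}_t=ATT_t-d'(\tilde F-F_t)$. ∎
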